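# Joint feature screening for the sparse additive hazards model under arbitrary collinearity: sure screening and the minimax screening size

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen, Liu and Wang (2019) proved the sure screening property for a joint screening method in the additive hazards model. Their theorem needs an eigenvalue bound on every small model containing the true one, and signals polynomially stronger than $(\log p/n)^{1/2}$. We construct a procedure from the same pseudo-score that needs the eigenvalue bound on the true model only. For bounded hazards it works at the optimal signal order $(\log p/n)^{1/2}$, and under the hypotheses of Chen, Liu and Wang it selects exactly the true model. We then determine how many features any rule must retain when the unimportant features may be arbitrarily collinear. Suppose the important features have condition number at most $\kappa$, the whole design has largest eigenvalue at most $\psi$, and the $\ell_1$ norm of the coefficients is at most $R$ times the signal level. The logarithm of the minimax screening size is then asymptotic to
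$$\frac{\log R\,\log(\psi\sqrt R)}{\log\{(\sqrt\kappa+1)/(\sqrt\kappa-1)\}}.$$
This value, including its constant, is attained in polynomial time.

**Keywords** Additive hazards model · Chebyshev polynomial · Collinearity · Joint feature screening · Minimax screening size · Sure screening property

## 1 Introduction

Genomic studies of censored survival times often record a number of features $p$ that is far larger than the sample size $n$. Feature screening, introduced by Fan and Lv (2008), replaces these features by a much shorter list. A procedure has the sure screening property if its list contains all important features with probability tending to one.

Marginal screening for survival data was developed by Zhao and Li (2012) and Gorst-Rasmussen and Scheike (2013), among others. It tolerates collinearity, but it misses an important feature whose marginal effect is cancelled by the others. Joint methods, such as those of Wang (2009), Xu and Chen (2014) and Yang et al. (2016), can find such features. In exchange, their theory excludes near-collinearity between important and unimportant features.

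We study the additive hazards model (Lin and Ying 1994)
$$\lambda(t\mid Z)=\lambda_0(t)+Z^T\beta^*.\tag{1}$$
Write $M_0=\{j:\beta_j^*\ne0\}$, $q=|M_0|$ and $w=\min_{j\in M_0}|\beta_j^*|$. Chen et al. (2019) screen by maximizing the pseudo-score objective over vectors with at most $k$ nonzero coordinates, a method they call SPES. Let $w\gtrsim n^{-\tau_1}$, $q\le k=O(n^{\tau_2})$ and $\log p=O(n^m)$. Their Theorem 1 gives sure screening when
$$2\tau_1+3\tau_2+2m<1.\tag{2}$$
Besides boundedness and moment conditions, it assumes a lower eigenvalue bound on every model of size at most $2k$ that contains $M_0$. We call this condition (SE).

Selection consistency in model (1) was obtained by Lin and Lv (2013), Zhang et al. (2017) and Zheng et al. (2022). In linear regression, Guo et al. (2020) weakened eigenvalue conditions to an identifiability margin. Any theorem on exact selection must prevent unimportant features from imitating important ones. Screening is under no such obligation, since a list can hold a feature together with its imitations. This raises two questions. Can both the marginal signal condition and (SE) be dropped? If so, how long must the list be?

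We answer both. Theorem 1 establishes sure screening with an eigenvalue bound on $M_0$ alone, and bounds the length of the list. If (SE) happens to hold, the list equals $M_0$. For bounded hazards, the range (2) becomes $2\tau_1+m<1$, $\tau_2<1/2$. Theorem 2 shows that the bound on the logarithm of the length is asymptotically exact over all screening rules, and that the boundary $2\tau_1+m=1$ cannot be crossed. The signal order $(\log p/n)^{1/2}$ is familiar from nonconvex penalization under eigenvalue conditions. To our knowledge, the minimax size without those conditions is new, even for linear regression.

Several earlier ideas enter the construction. Graphs obtained by thresholding a Gram matrix were used against signal cancellation by Jin et al. (2014), Ke and Yang (2017) and He et al. (2018). These are the closest methods to ours. Their theory uses eigenvalue bounds on all small submodels, together with small connected components. Chebyshev approximation of a matrix inverse is the device of Demko et al. (1984). Kelner et al. (2023) iteratively enlarge a set of coordinates to capture the sparse dependencies of a covariance matrix with few small eigenvalues. Abo Khamis et al. (2014) bound lists of sparse representations under coherence conditions, and Cox and Battey (2017) advocate reporting all models that fit well.

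Section 2 presents the procedure, its theory and its implementation. Section 3 works out examples, and Sect. 4 discusses limitations. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Propagated pseudo-score screening

Let $(T_i,T_i^c,Z_i)$, $i=1,\dots,n$, be independent copies of a survival time, a censoring time and a covariate vector. The two times are conditionally independent given the covariates, and their joint distribution may depend on $n$. We observe $Z_i$, $N_i(t)=I(T_i\le t,T_i\le T_i^c)$ and $Y_i(t)=I(T_i\wedge T_i^c\ge t)$ over a follow-up period rescaled to $[0,1]$. Let $\bar Z(t)$ be the covariate mean among subjects at risk, and let $\bar z(t)=E\{Z\mid Y(t)=1\}$. Both are set to zero when undefined. Put
$$b_n=\frac1n\sum_{i=1}^n\int_0^1\{Z_i-\bar Z(t)\}\,dN_i(t),\qquad V_n=\frac1n\sum_{i=1}^n\int_0^1Y_i(t)\{Z_i-\bar Z(t)\}^{\otimes2}dt,$$
and $V=E\int_0^1Y(t)\{Z-\bar z(t)\}^{\otimes2}dt$. The pseudo-score $U_n(\beta)=b_n-V_n\beta$ is the gradient of $L_n(\beta)=b_n^T\beta-\beta^TV_n\beta/2$.

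For a matrix $G$, we write $G_M$ for a principal submatrix, $\|G\|$ for the spectral norm and $\|G\|_{\max}$ for the largest absolute entry. The extreme eigenvalues are $\rho_{\min}(G)$ and $\rho_{\max}(G)$. Absolute values of vectors and matrices, and the relation $\le$ between them, are entrywise. The indicator vector of a set $A$ is $1_A$. Finally,
$$\ell=\log(np),\qquad \gamma(x)=\log\frac{\sqrt x+1}{\sqrt x-1}\quad(x>1).$$

The procedure uses a spectral window $0<\mu<\nu$, a tolerance $0<u\le\mu/8$, signal levels $0<2a\le B$, and integers $J,k\ge1$. Define
$$R=\frac Ba,\qquad \delta=R^{-1/J},\qquad \alpha=\frac{\nu+\mu}{\nu-\mu},\qquad r=\Big\lceil\frac{\log(16/\delta)}{\gamma(\nu/\mu)}\Big\rceil,$$
and, for $1\le i\le J$,
$$\eta_0=u/R,\qquad \eta_i=\max\{\eta_0,\ u^3\nu^{-2}\delta^{2m_i+1}\},\qquad m_i=\min(i,J+1-i).$$
Let $G_i$ be $V_n$ with all entries of absolute value at most $\eta_i$ replaced by zero.

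*Step 1* Set $A_0=\{j:|b_{n,j}|>2ua\}$. This is marginal screening with the statistic of Gorst-Rasmussen and Scheike (2013).

*Step 2* For $i=1,\dots,J$, set
$$A_i'=A_{i-1}\cup\{j:(G_0)_{jl}\ne0\text{ for some }l\in A_{i-1}\},$$
$$A_i=\Big\{j:\big[(I+|G_i|/\nu)^r1_{A_i'}\big]_j\ge(6\alpha)^{-r}R^{-1/2}\Big\}.\tag{3}$$
These sets satisfy $A_{i-1}\subset A_i'\subset A_i$.

*Step 3* Call $\beta$ *stable* if its support $M$ satisfies $M\subset A_J$ and $|M|\le k$, and if
$$U_{n,j}(\beta)=0,\quad|\beta_j|\ge a\quad(j\in M),\qquad |U_{n,j}(\beta)|<ua\quad(j\notin M).\tag{4}$$
Let $\hat M$ be the union of the supports of all stable vectors.

Condition (4) says that hard thresholding $\beta+u^{-1}U_n(\beta)$ at level $a$ returns $\beta$; compare Blumensath and Davies (2008). Step 3 thus keeps all such fixed points, whereas SPES keeps a single maximizer.

We use three assumptions.

**Assumption 1** $\|Z\|_\infty\le1$ almost surely, and $\lambda_0$ is integrable on $[0,1]$.

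**Assumption 2** For a constant $c_1>0$, $\mathrm{pr}\{\rho_{\min}(V_{n,M_0})\ge c_1\}\to1$.

**Assumption 3** $1\le q\le k$, $q^2\log n\le n$ and $\ell=o(n)$.

After a change of units, all three follow from the hypotheses of Theorem 1 of Chen et al. (2019). Assumption 2 concerns the important features only. It replaces their Assumption 5, which we state as follows: for a constant $c_2>0$,
$$\mathrm{pr}\{\rho_{\min}(V_{n,M})\ge c_2\text{ for all }M\supset M_0\text{ with }|M|\le2k\}\to1.\tag{SE}$$

Let $\Lambda\in(0,\infty]$ be an almost sure upper bound on $\lambda(t\mid Z)$ over $[0,1]$, and put
$$\epsilon_n=\Big\{\frac{\ell+\min(q\log n,\Lambda\ell)}{n}\Big\}^{1/2}.$$
For bounded hazards, $\epsilon_n$ has order $(\ell/n)^{1/2}$.

**Theorem 1** *Let Assumptions 1–3 hold. There is a constant $C_1$, depending only on $c_1$, with the following property. Suppose that*
$$2a\le w,\qquad\|\beta^*\|_1\le B,\qquad ua\ge C_1\epsilon_n,\tag{5}$$
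*and that the eigenvalues of $V_{n,M_0}$ lie in $[\mu+4u,\nu-4u]$ with probability tending to one. The tuning parameters may depend on $n$. Then each of the following holds with probability tending to one.*

*(i) $M_0\subset\hat M\subset A_J$.*

*(ii) If (SE) holds and $u<c_2$, then $\hat M=M_0$.*

*(iii) Suppose that $ua\ge26B(\ell/n)^{1/2}$. Let $s\in[1,2]$ and $\psi\ge\max(1,\max_j\sum_l|V_{jl}|^s)$. Then*
$$\log|A_J|\le\frac{\log R}{\gamma(\nu/\mu)}\Big\{\log\psi+(s-1)\Big(\frac12+\frac3J\Big)\log R\Big\}+C_2J\log(\psi R),\tag{6}$$
*where $C_2$ depends only on $(u,\mu,\nu)$. Moreover, $A_J$ lies within distance $1+J(r+1)$ of $M_0$ in the graph that joins $j$ and $l$ when $|V_{jl}|>u/(2R)$.*

The bound (6) does not involve $p$ or any lower eigenvalue outside $M_0$. When $B$ is bounded, the extra condition in (iii) does not raise the required signal order.

The next corollary gives the direct comparison with Chen et al. (2019). Like SPES, it needs only $k$ as input.

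**Corollary 1** *Let Assumption 1 and (SE) hold, with $w\gtrsim n^{-\tau_1}$, $1\le q\le k=O(n^{\tau_2})$ and $\log p=O(n^m)$ for positive $\tau_1,\tau_2,m$. Suppose that $\tau_2<1/2$. Take $u=1/\log n$, $\mu=8u$, $\nu=k+1$, $B=n$ and $J=1$. Then $\mathrm{pr}(\hat M=M_0)\to1$ in each of the following cases:*

*(a) $2\tau_1+\max(m,\tau_2)<1$ and $a=(\log n)^2\{(\ell+k\log n)/n\}^{1/2}$;*

*(b) $\Lambda=O(1)$, $2\tau_1+m<1$ and $a=(\log n)^2(\ell/n)^{1/2}$.*

Case (a) strictly contains the range (2). That range can also be enlarged for SPES itself. The following elementary statement is a counterpart of Theorem 2.3 of Guo et al. (2020).

**Proposition 1** *Let Assumption 1 and (SE) hold, with $q\le k$, $\ell=o(n)$ and $w\ge17c_2^{-1}(k\ell/n)^{1/2}$. With probability tending to one, every $\beta$ with $\|\beta\|_0\le k$ and $L_n(\beta)\ge L_n(\beta^*)$ has a support containing $M_0$. In particular, SPES has the sure screening property when $2\tau_1+\tau_2+m<1$.*

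### 2.2 The minimax screening size

Fix $\kappa>1$, $s\in[1,2]$ and $c>0$. For $w_n\in(0,1/2]$ and $R_n,\psi_n\ge1$, let $\mathcal P_n$ be the class of models (1) that satisfy Assumption 1, $\lambda(t\mid Z)\le2$, $q\ge1$ and
$$w\ge w_n,\qquad\|\beta^*\|_1\le R_nw_n,\qquad c\le\rho_{\min}(V_{M_0})\le\rho_{\max}(V_{M_0})\le\kappa c,$$
$$\max_j\sum_l|V_{jl}|^s\le\psi_n.\tag{7}$$
The *minimax screening size* $d_n^*$ is the least $d$ for which some rule, possibly randomized, returns at most $d$ features and contains $M_0$ with probability at least $1/2$ under every member of $\mathcal P_n$. Define
$$\Phi_n=\frac{\log R_n\,\log\big(\psi_nR_n^{(s-1)/2}\big)}{\gamma(\kappa)}.$$

**Theorem 2** *There is $c_0(\kappa)>0$ such that the following statements hold for every $c\le c_0(\kappa)$.*

*(i) Suppose that $nw_n^2/\ell\to\infty$, $R_nw_n\le1$, $R_n\to\infty$ and $\log p\ge2\Phi_n$. If $s=1$, suppose also that $\psi_n\to\infty$. Then*
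$$\log d_n^*=\{1+o(1)\}\Phi_n.$$
*For every $\varepsilon>0$, Steps 1 and 2 can be tuned so that $M_0\subset A_J$ and $\log|A_J|\le(1+\varepsilon)\Phi_n$ with probability tending to one, uniformly over $\mathcal P_n$.*

*(ii) For all $n$, $d_n^*\ge\frac14p\exp(-2nw_n^2)$.*

*For $s=2$, both statements remain true when (7) is replaced by $\rho_{\max}(V)\le\psi_n$.*

The restriction on $c$ is a matter of scale, since the covariates are bounded by one. By (ii), every rule must retain $p^{1-o(1)}$ features when $nw_n^2=o(\log p)$.

The form of $\Phi_n$ can be explained informally. Each multiplication in (3) reduces the Euclidean norm of the uncovered coefficients by a factor of about $e^{-\gamma(\kappa)}$, so about $\log R/\gamma(\kappa)$ multiplications are needed. When this norm is $E$, it is essentially carried by at most $N=\min(B^2/E^2,E^2/a^2)$ coordinates. Entries of $V_n$ much smaller than $1/N$ can then be ignored, and one multiplication enlarges the list by a factor of about $\psi N^{s-1}$. As $E$ decreases from $B$ to $a$, the geometric mean of $N$ is $R^{1/2}$. This is why the thresholds $\eta_i$ first fall and then rise.

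### 2.3 Implementation

After the observed times are sorted, Steps 1 and 2 take $O\{(n+Jr)p^2\}$ arithmetic operations. For fixed $\mu$ and $\nu$ we have $Jr=O(J+\log R)$. These two steps alone attain the size in Theorem 2. Step 3, like the exact SPES, is a combinatorial search. It only shortens the list, and is needed only for exact selection.

The levels $w$ and $\|\beta^*\|_1$ need not be known. Given a budget $d$, run the procedure for $N$ choices of the tuning parameters, discard the outputs larger than $d/N$, and take the union of the rest. The union has at most $d$ features. It has the sure screening property if one choice satisfies the conditions of Theorem 1 with a size bound at most $d/N$. Dyadic values of $a$ and $B$ in $[1/n,n]$ give $N=O(\log^2n)$, which adds only $O(\log\log n)$ to the logarithm of the size.

## 3 Examples

The examples are analytic. In the first two, the conditions of Theorem 1(iii) are in force, with $J=1$ and fixed $u,\mu,\nu$.

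*Example 1* Let $\xi_0,\xi_1,Z_4,\dots,Z_p$ be independent uniform signs, and let $T^c=1$. Put $Z_1=(\xi_0-\xi_1)/2$ and $Z_2=Z_3=\xi_1/2$, and take the hazard $1+w(Z_1+Z_2)$ with $w\le1$. The important feature $Z_2$ is independent of the outcome, so it has no marginal signal. The objective $L_n$ depends on $(\beta_2,\beta_3)$ only through their sum, so for every $k$ some $k$-sparse maximizer omits $Z_2$. Theorem 1 gives $\{1,2\}\subset\hat M\subset\{1,2,3\}$ with probability tending to one.

*Example 2* Let $V$ be block diagonal, with blocks of size at most $d$. Then $|A_J|\le dq$ with probability tending to one. If $V$ instead has bandwidth $d\ge1$, then $|A_J|=O(dq\log R)$. In both cases $V$ may have arbitrarily many zero eigenvalues.

*Example 3* Let $w_n=n^{-\tau_1}$, $\|\beta^*\|_1\le1$, $\rho_{\max}(V)\le n^{\tau_3}$ and $\log p\sim n^m$, where $\tau_1,m>0$ and $\tau_3\ge0$. Theorem 2 gives
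$$\log d_n^*\sim\begin{cases}\tau_1(\tau_3+\tau_1/2)(\log n)^2/\gamma(\kappa),&2\tau_1+m<1,\\ \log p,&2\tau_1+m>1.\end{cases}$$

## 4 Discussion

Sure screening in the additive hazards model requires neither marginal signals nor a lower eigenvalue bound involving unimportant features. Collinearity affects the length of the list, and Theorem 2 determines this effect to first order on the logarithmic scale. The worst-case length can exceed $n$. The lower bound shows that this is unavoidable, because many well-conditioned models can generate the same distribution. Structured designs give much shorter lists, as in Example 2.

Some questions remain open. For $s=1$ and bounded $\psi$, inequality (6) gives a length polynomial in $R$, but we have not found the best exponent. The size bound requires signals of order $B(\ell/n)^{1/2}$, which may be improvable when $B$ diverges. The numerical constants in (3) were chosen for the proof, and we have not studied finite-sample performance.

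## Appendix: Proofs of the theorems

Write $U=U_n(\beta^*)$. The letter $C$ denotes constants that may change from line to line. Assumption 1 implies $V_{n,jj}\le1$, $V_{jj}\le1$ and $|b_{n,j}|\le2$. We use three standard inequalities.

- If changing one of $n$ independent arguments changes $f$ by at most $K$, then $\mathrm{pr}(|f-Ef|>y)\le2\exp\{-2y^2/(nK^2)\}$ (McDiarmid 1989).
- Let $\bar G$ be the average of $n$ independent positive semidefinite $q\times q$ matrices with mean $I$ and norm at most $K$. Then $\mathrm{pr}(\|\bar G-I\|>y)\le2q\exp\{-ny^2/(3K)\}$ for $0<y\le1$ (Tropp 2012, Theorem 1.1).
- Let $W$ be a locally square integrable martingale with $W(0)=0$ and jumps bounded by $K$. Then $\mathrm{pr}\{|W(1)|\ge y,\langle W\rangle(1)\le v\}\le2\exp[-y^2/\{2(v+Ky)\}]$ (van de Geer 1995, Lemma 2.1).

The proof of Theorem 1 rests on two probabilistic lemmas and two deterministic ones.

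**Lemma 1** *Let Assumption 1 hold, with $\ell=o(n)$. With probability tending to one,*
$$\|U\|_\infty\le6(\ell/n)^{1/2},\qquad\|V_n-V\|_{\max}\le13(\ell/n)^{1/2}.$$
*If $q\le n$, then also $\|U_{M_0}\|_2\le6(q\log n/n)^{1/2}$ with probability tending to one.*

*Proof* Put $h_i=Z_{ij}-\bar Z_j$ and $\lambda_i=\lambda(t\mid Z_i)$. The process $h_i$ is predictable, $|h_i|\le2$ and $\sum_iY_ih_i=0$. Hence
$$nU_j=\sum_i\int_0^1h_i\,(dN_i-Y_i\lambda_i\,dt).$$
For $|x|\le1/4$, the stochastic exponential
$$\prod_i\prod_{t\le1}\{1+xh_i(t)\Delta N_i(t)\}\ \exp\Big(-x\sum_i\int_0^1h_iY_i\lambda_i\,dt\Big)$$
is the terminal value of a nonnegative local martingale started at one. Its mean is therefore at most one. There are at most $n$ jumps, and $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. Thus $Ee^{xnU_j}\le e^{4nx^2}$, which gives $\mathrm{pr}(|U_j|>y)\le2e^{-ny^2/16}$ for $0<y\le2$. Union bounds over all $j$ and over $j\in M_0$ prove the two score bounds.

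Next write $V_n=\tilde V_n-Q_n$, where
$$\tilde V_n=\frac1n\sum_i\int_0^1Y_i(Z_i-\bar z)^{\otimes2}dt,\qquad Q_n=\frac1n\sum_i\int_0^1Y_i(\bar Z-\bar z)^{\otimes2}dt.$$
Then $E\tilde V_n=V$, and $Q_n$ is positive semidefinite. Given the risk set at time $t$, the covariates of its members are independent with the law of $Z$ given $Y(t)=1$. Consequently
$$EQ_n=\frac1n\int_0^1\mathrm{pr}\Big\{\sum_iY_i(t)>0\Big\}\,\mathrm{cov}\{Z\mid Y(t)=1\}\,dt,\qquad\|EQ_n\|_{\max}\le\frac1n.\tag{8}$$
Adding a subject with covariate $z$ to a risk set of size $n'$ and mean $\bar Z$ increases its centered sum of squares by $\{n'/(n'+1)\}(z-\bar Z)^{\otimes2}$. Replacing one observation therefore changes an entry of $V_n$ by at most $8/n$. Apply McDiarmid's inequality with $y=12(\ell/n)^{1/2}$, a union bound over the entries, and (8). □

Let $\beta^o$ be the vector supported on $M_0$ with $\beta^o_{M_0}=V_{n,M_0}^{-1}b_{n,M_0}$.

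**Lemma 2** *Under Assumptions 1–3 there is $C_0=C_0(c_1)$ such that, with probability tending to one,*
$$\|U\|_\infty+\|\beta^o-\beta^*\|_\infty+\|U_n(\beta^o)\|_\infty\le C_0\epsilon_n.$$

*Proof* The matrix $V-EV_n$ is positive semidefinite. Assumption 2 therefore gives $\rho_{\min}(V_{M_0})\ge c_1/2$ for large $n$. Put $\chi=(q\log n/n)^{1/2}$. Assumption 3 implies
$$\chi\to0,\qquad q\chi^2\le1,\qquad\chi^2\le(\ell/n)^{1/2}.$$
The matrix $V_{M_0}^{-1/2}\tilde V_{n,M_0}V_{M_0}^{-1/2}$ is an average of independent positive semidefinite matrices with mean $I$ and norm at most $8q/c_1$. By (8), $\mathrm{tr}\,Q_{n,M_0}=O_p(q/n)=o_p(\chi)$. Tropp's inequality now shows that, with probability tending to one,
$$\|V_{M_0}^{-1/2}V_{n,M_0}V_{M_0}^{-1/2}-I\|\le C\chi.\tag{9}$$

Work on (9) and the event of Lemma 1. Set $\Delta=\beta^o_{M_0}-\beta^*_{M_0}=V_{n,M_0}^{-1}U_{M_0}$ and $\Delta_0=V_{M_0}^{-1}U_{M_0}$, and write $\|v\|_V^2=v^TV_{M_0}v$. Then
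$$\|\Delta_0\|_V\le C\chi,\qquad\|\Delta-\Delta_0\|_V\le C\chi^2.$$
For every $j$,
$$U_{n,j}(\beta^o)=U_j-V_{jM_0}\Delta_0-(V_n-V)_{jM_0}\Delta_0-(V_n)_{jM_0}(\Delta-\Delta_0).$$
The third term is at most $C(\ell/n)^{1/2}q^{1/2}\chi\le C(\ell/n)^{1/2}$ in absolute value. The fourth is at most $C\chi^2$, by (9) and the Cauchy–Schwarz inequality for $V_n$.

It remains to bound the coordinates of $\Delta_0$ and the numbers $V_{jM_0}\Delta_0$. These are at most $2p$ quantities of the form $v^TU_{M_0}$, where $v$ is deterministic and $\|v\|_V\le C$. For the second family, this follows from $V_{jM_0}V_{M_0}^{-1}V_{M_0j}\le V_{jj}\le1$. Each quantity is at most $C\chi$ in absolute value, which suffices if $q\log n\le\max(1,\Lambda)\ell$.

Otherwise $\epsilon_n^2=(1+\Lambda)\ell/n$ and $q\ell\le q^2\log n\le n$. The martingale with terminal value $v^TU_{M_0}$ has jumps at most $Cq^{1/2}/n$. On (9), its predictable variation is at most $\Lambda v^TV_{n,M_0}v/n\le C\Lambda/n$. The martingale inequality and a union bound show that, with probability tending to one, all the quantities are at most
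$$C\{(\Lambda\ell/n)^{1/2}+q^{1/2}\ell/n\}\le C\epsilon_n$$
in absolute value. □

Let $\mathcal T_t$ be the Chebyshev polynomial of degree $t$. Since $\alpha=\cosh\gamma(\nu/\mu)$, the choice of $r$ gives $\mathcal T_r(\alpha)=\cosh\{r\gamma(\nu/\mu)\}\ge8/\delta$.

**Lemma 3** *Let $H$ be symmetric with eigenvalues in $[\mu,\nu]$, and put $F=5\alpha I+4\alpha|H|/\nu$. For every vector $x$ there is a vector $y$ with*
$$\|x-y\|_2\le\frac\delta8\|x\|_2,\qquad|y|\le\frac{\delta}{8\nu}F^r|Hx|.$$

*Proof* Put $W=\alpha I-2H/(\nu-\mu)$, so that $\|W\|\le1$. Let $y_t=\{\mathcal T_t(\alpha)I-\mathcal T_t(W)\}x$. Then $y_0=0$ and $|y_1|\le2\alpha|Hx|/\nu$. The Chebyshev recurrence gives
$$y_{t+1}=2Wy_t-y_{t-1}+2\mathcal T_t(\alpha)y_1.$$
We have $\mathcal T_t(\alpha)\le\alpha(2\alpha)^{t-1}$ for $t\ge1$, and $2|W|+(1+2\alpha)I\le F$. Induction yields $|y_t|\le F^{t-1}|y_1|\le F^t|Hx|/\nu$. Take $y=y_r/\mathcal T_r(\alpha)$ and use $\|\mathcal T_r(W)\|\le1$. □

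**Lemma 4** *Suppose that $2a\le w$, $\|\beta^*\|_1\le B$ and $\|U\|_\infty\le ua$, and that the eigenvalues of $V_{n,M_0}$ lie in $[\mu+4u,\nu-4u]$. Then $M_0\subset A_J$.*

*Proof* Write $\beta=\beta^*$ and $E_i=B\delta^i$, and note that $q\le R/2$. We prove by induction that
$$\|\beta_{M_0\setminus A_i}\|_2\le E_i.\tag{10}$$
This suffices because $E_J=a<w$. The case $i=0$ is immediate. Assume (10) for $i-1$, and put $S=M_0\setminus A_{i-1}$. We may suppose that $S$ is nonempty.

We first absorb the noise into a diagonal matrix. If $j\in S\setminus A_i'$, then $j\notin A_0$, and row $j$ of $G_0$ vanishes on $A_{i-1}$. Since $V_n\beta=b_n-U$,
$$|(G_{0,S}\beta_S)_j|=|(G_0\beta)_j|\le|b_{n,j}|+|U_j|+\eta_0B\le4ua\le2u|\beta_j|.$$
Hence there is a diagonal matrix $D$, with $\|D\|\le2u$, such that
$$g=H_0\beta_S,\qquad H_0=G_{0,S}-D,$$
vanishes outside $A_i'$. Because $\|G_{0,S}-V_{n,S}\|\le q\eta_0\le u/2$, the eigenvalues of $H_0$ lie in $[\mu+u,\nu-u]$. In particular,
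$$|g_j|\le\nu E_{i-1}I(j\in A_i').\tag{11}$$

We next reduce the number of coordinates. Let $S'=\{j\in S:|\beta_j|>(uE_i/\nu)^2/B\}$. Then
$$\|\beta_{S\setminus S'}\|_2\le uE_i/\nu\le E_i/8.\tag{12}$$
If $S'$ is empty, the induction step is complete. Otherwise, the bounds $\|\beta\|_1\le B$ and $\|\beta_S\|_2\le E_{i-1}$ give
$$|S'|\le\min\{(\nu/u)^2\delta^{-2i},\ E_{i-1}^2/a^2\}\le(\nu/u)^2\delta^{-2m_i}.$$
Put $H=G_{i,S'}-D_{S'}$. Since $\|G_i-G_0\|_{\max}\le u^3\nu^{-2}\delta^{2m_i+1}$, we have $\|H-H_{0,S'}\|\le u\delta$. Thus $H$ has eigenvalues in $[\mu,\nu]$, and
$$\|H\beta_{S'}-g_{S'}\|_2\le u\delta E_{i-1}+\nu\|\beta_{S\setminus S'}\|_2\le2uE_i.$$
It follows that $x=H^{-1}g_{S'}$ satisfies $\|x-\beta_{S'}\|_2\le E_i/4$ and $\|x\|_2\le2E_{i-1}$.

Now take $y$ from Lemma 3, so that $\|x-y\|_2\le E_i/4$. Since $\|D\|\le2u\le\nu/4$, we have $F\le6\alpha(I+|G_{i,S'}|/\nu)$. A power of a principal submatrix of a nonnegative matrix is entrywise at most the corresponding submatrix of the power. By (11) and (3), every $j\in S'\setminus A_i$ therefore satisfies
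$$|y_j|\le\frac{E_i}8(6\alpha)^r\big[(I+|G_i|/\nu)^r1_{A_i'}\big]_j\le\frac{E_i}{8R^{1/2}}.$$
Hence $\|y_{S'\setminus A_i}\|_2\le E_i/8$. Together with (12), these bounds give
$$\|\beta_{M_0\setminus A_i}\|_2\le\Big(\frac18+\frac14+\frac14+\frac18\Big)E_i\le E_i.\qquad\square$$

**Proof of Theorem 1** Take $C_1=2C_0$. Work on the events of Lemmas 1 and 2 and of the spectral condition. That condition forces $u\le1$.

(i) Lemma 4 gives $M_0\subset A_J$. By Lemma 2 and (5), $\|U_n(\beta^o)\|_\infty<ua$ and $|\beta_j^o|\ge a$ for $j\in M_0$. Also $U_n(\beta^o)$ vanishes on $M_0$. So $\beta^o$ is stable, and $M_0\subset\hat M$.

(ii) Work also on the event in (SE). Let $\beta$ be stable with support $M$, and put $\Delta=\beta-\beta^o$. The vector $V_n\Delta=U_n(\beta^o)-U_n(\beta)$ vanishes on $M\cap M_0$. On the symmetric difference of $M$ and $M_0$, we have $|(V_n\Delta)_j|\le ua\le u|\Delta_j|$. Since $|M\cup M_0|\le2k$,
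$$c_2\|\Delta\|_2^2\le\Delta^TV_n\Delta\le u\|\Delta\|_2^2.$$
Thus $\Delta=0$.

(iii) Here constants depend only on $(u,\mu,\nu)$. Lemma 1 gives $\|V_n-V\|_{\max}\le\eta_0/2$. Every nonzero entry of $G_i$ therefore satisfies $|V_{jl}|>\eta_0/2$ and $|(G_i)_{jl}|\le2|V_{jl}|$. Hence $\sum_l|(G_i)_{jl}|^s\le4\psi$. It follows that each row of $G_0$ has at most $d_0=4\psi\eta_0^{-s}$ nonzero entries, and that each row or column sum of $|G_i|$ is at most $4\psi\eta_i^{1-s}$.

If row $j$ of $G_0$ vanishes on $M_0$, then $|b_{n,j}|\le\eta_0B+ua=2ua$. So every member of $A_0$ is within distance one of $M_0$, and $|A_0|\le Rd_0$. Each round of Step 2 adds at most $r+1$ to the distance from $M_0$. This proves the distance claim.

Summing the coordinates of the vector in (3) gives
$$|A_i|\le R^{1/2}\{6\alpha(1+4\psi\eta_i^{1-s}/\nu)\}^r|A_i'|\le2d_0R^{1/2}\big\{C\psi R^{(s-1)(2m_i+1)/J}\big\}^r|A_{i-1}|.$$
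Since $\sum_im_i\le(J+1)^2/4$, we have $\sum_i(2m_i+1)\le J^2/2+3J$. Therefore
$$\log|A_J|\le CJ\log(\psi R)+rJ\Big\{\log(C\psi)+(s-1)\Big(\frac12+\frac3J\Big)\log R\Big\}.$$
Finally $rJ\le\log R/\gamma(\nu/\mu)+CJ$ and $R\ge2$, which gives (6). □

**Proof of Corollary 1** For large $n$, Assumptions 2 and 3 hold and $12u\le c_2$. Also $\rho_{\max}(V_{n,M_0})\le q\le\nu-4u$, so the spectral condition holds. The identity $V_{n,M_0}\beta^*_{M_0}=b_{n,M_0}-U_{M_0}$ and Lemma 1 give $\|\beta^*\|_1\le3q/c_2\le n$. In both cases $a=o(w)$ and $ua/\epsilon_n\to\infty$. Theorem 1(ii) applies. □

**Proof of Proposition 1** Put $\Delta=\beta-\beta^*$. On the events of (SE) and Lemma 1,
$$\tfrac12c_2\|\Delta\|_2^2\le\tfrac12\Delta^TV_n\Delta\le\Delta^TU\le6(2k\ell/n)^{1/2}\|\Delta\|_2.$$
Hence $\|\Delta\|_2<w$, so no coordinate of $\beta$ in $M_0$ is zero. □

**Proof of Theorem 2** We treat the upper bound in (i), the lower bound in (i), and (ii) in turn.

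*Upper bound in (i).* Consider any sequence of members of $\mathcal P_n$. Fix $0<u\le c/13$ and $J$, and take
$$\mu=c-5u,\quad\nu=\kappa c+5u,\quad a=w_n/2,\quad B=R_nw_n,\quad k=\lfloor R_n\rfloor.$$
We have $q\le R_n\le1/w_n=o\{(n/\ell)^{1/2}\}$. So Assumption 3 holds, and Lemma 1 gives $\|V_{n,M_0}-V_{M_0}\|=o_p(1)$. All conditions of Theorem 1(i) and (iii) then hold for large $n$, with $R=2R_n$. Since $\log(\psi_nR_n)=o(\Phi_n)$, inequality (6) yields
$$\log|A_J|\le\Big\{\frac{\gamma(\kappa)}{\gamma(\nu/\mu)}\Big(1+\frac6J\Big)+o(1)\Big\}\Phi_n.$$
For small $u$ and large $J$, this is eventually at most $(1+\varepsilon)\Phi_n$. The sequence of models was arbitrary, so the convergence is uniform. To bound $d_n^*$, return $A_J$ when it obeys this size bound and the empty set otherwise.

If $\rho_{\max}(V)\le\psi_n$, then $\sum_lV_{jl}^2\le\psi_nV_{jj}\le\psi_n$. The upper bound therefore covers the eigenvalue class too.

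*Lower bound in (i).* We construct one distribution that is generated by $\exp[\{1+o(1)\}\Phi_n]$ members of $\mathcal P_n$, each having an important feature that the others lack. Constants now depend only on $\kappa$.

Put $\gamma=\gamma(\kappa)$ and $\theta=e^{-\gamma}$, so that $(1+\theta)^2/(1-\theta)^2=\kappa$. Choose a prime $P$ and a subset $\mathcal I$ of the field $\mathbb F_P$ whose density $\pi\in(0,1)$ is so close to $1-\theta^2$ that
$$\vartheta=\theta(1-\pi)^{-1/2}\in[1-\theta,1+\theta].$$
Let $L$ be the largest integer with $2P(L+1)\theta^{-L}\le R_n$. Then $L\sim\log R_n/\gamma$. For $0\le t<L$, let $N_t$ be the power of $P$ with
$$\theta^{-2\min(t,L-t)}<N_t\le P\theta^{-2\min(t,L-t)},\tag{13}$$
and put $N_L=1$. Consecutive $N_t$ have ratios between $1/C$ and $C$.

For $t<L$, identify $\{1,\dots,N_t\}$ with a vector space over $\mathbb F_P$. This space carries $(N_t-1)/(P-1)\ge N_t/P$ pairwise nonproportional nonzero linear forms. Choose $K_t=\lceil N_t^{s-1}/P\rceil$ of them, and let $I_{t,e}$, $1\le e\le K_t$, be the corresponding preimages of $\mathcal I$. These sets have density $\pi$, and their pairwise intersections have density $\pi^2$. Hence the vectors
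$$f_{t,e}=\frac{1_{I_{t,e}}-\pi\mathbf 1}{\{\pi(1-\pi)N_t\}^{1/2}}$$
are orthonormal and orthogonal to the constant vector $\mathbf 1$.

Build a rooted tree of depth $L$. Each node at depth $t<L$ has $\lfloor\psi_n\rfloor$ children with label $e$, for every $e\le K_t$. Give each such node $v$ a vector $\xi_v$ of $N_t$ uniform signs, with average $\bar\xi_v$. Let $\xi_0$ be one further uniform sign, and take all signs independent. Put $W_{\rm root}=\zeta\xi_0$, where $\zeta\in[1,2]$ is specified below. If $v'$ is a child with label $e$ of a node $v$ at depth $t$, put $W_{v'}=f_{t,e}^T\xi_v$.

A node $v$ at depth $t<L$ carries the $N_t$ features
$$x_{v,i}=(\pi N_t)^{-1/2}W_v-\vartheta(\xi_{v,i}-\bar\xi_v),$$
and a leaf $v$ carries the single feature $x_v=W_v$. Since $|f_{t,e}^T\xi_v|\le N_t^{1/2}$, all features are bounded by $C$. For a child $v'$ with label $e$, direct summation gives
$$(\pi N_t)^{-1/2}\sum_{i\in I_{t,e}}x_{v,i}=W_v-\theta W_{v'}.\tag{14}$$

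Consider a path $v_0,\dots,v_L$ from the root to a leaf, and let $e_t$ be the label of $v_{t+1}$. Define $\beta^{\rm path}$ to equal $\theta^t(\pi N_t)^{-1/2}$ on the features of $v_t$ indexed by $I_{t,e_t}$, to equal $\theta^L$ on the leaf feature, and to vanish elsewhere. By (14), the sum $x^T\beta^{\rm path}$ telescopes. With (13), this gives
$$x^T\beta^{\rm path}=\zeta\xi_0,\qquad\min_{j:\beta_j^{\rm path}\ne0}\beta_j^{\rm path}\ge\frac{\theta^L}{\sqrt P},\qquad\|\beta^{\rm path}\|_1\le(L+1)\sqrt P.\tag{15}$$

We now define the survival model. Put $\sigma_0=\sqrt c/(1-\theta)$ and $h=2\sigma_0\sqrt P\,\theta^{-L}w_n$. Then $h\le\sigma_0\le1/2$ for small $c$. Take the hazard $1+h\xi_0$ and $T^c=1$. Under this law, $\mathrm{pr}\{Y(t)=1\}=e^{-t}\cosh(ht)$. Given $Y(t)=1$, the signs remain independent, $\xi_0$ has variance $\cosh^{-2}(ht)$, and the other signs remain uniform. Set
$$\bar s=\int_0^1e^{-t}\cosh(ht)\,dt,\qquad\zeta^2=\bar s\Big/\int_0^1\frac{e^{-t}}{\cosh(ht)}\,dt,\qquad\sigma=\frac{\sigma_0}{\sqrt{\bar s}},\qquad Z=\sigma x.$$
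Here $\bar s\in[1/2,1]$ and $1\le\zeta\le\cosh(1/2)$, so $\sigma\zeta\in[\sigma_0,2\sigma_0]$. For small $c$ we have $\|Z\|_\infty\le1$. These choices give
$$V=\sigma_0^2\Sigma,$$
where $\Sigma$ is the unconditional covariance matrix that $x$ would have with $\zeta=1$.

By (15), every vector $\beta^*=h\beta^{\rm path}/(\sigma\zeta)$ generates this same law, with $\lambda_0=1$. Each satisfies $w\ge w_n$ and $\|\beta^*\|_1\le2P(L+1)\theta^{-L}w_n\le R_nw_n$. It remains to check the conditions on $V$. In these checks, variances and covariances are computed with $\zeta=1$.

First let $z$ be supported on the support of $\beta^{\rm path}$. Write its block at $v_t$, $t<L$, as $\omega_t(\pi N_t)^{-1/2}1_{I_{t,e_t}}+z_t^\perp$, where $z_t^\perp$ is supported on $I_{t,e_t}$ and sums to zero. Let $\omega_L$ be its leaf coordinate, and put $\omega_{-1}=0$. Then $\|z\|_2^2=\sum_t\omega_t^2+\sum_t\|z_t^\perp\|_2^2$, and (14) gives
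$$z^Tx=\sum_{t=0}^L(\omega_t-\theta\omega_{t-1})W_{v_t}-\vartheta\sum_{t<L}(z_t^\perp)^T\xi_{v_t}.$$
Since $z_t^\perp$ is orthogonal to $f_{t,e_t}$, the summands are uncorrelated. Thus
$$z^T\Sigma z=\sum_{t=0}^L(\omega_t-\theta\omega_{t-1})^2+\vartheta^2\sum_{t<L}\|z_t^\perp\|_2^2.$$
By the triangle inequality, this lies between $(1-\theta)^2\|z\|_2^2$ and $(1+\theta)^2\|z\|_2^2$. The eigenvalues of $V_{M_0}$ therefore lie in $[c,\kappa c]$.

Next, a feature at depth $t$ is correlated only with features of its own node, of siblings with the same label, of its parent and of its children. Their number is at most
$$\psi_nN_t+N_{t-1}+\psi_nK_tN_{t+1}\le C\psi_nN_t^s,$$
with absent terms omitted at the root and the leaves. Each such off-diagonal entry of $\Sigma$ is at most $C/N_t$ in absolute value, because $\|f_{t,e}\|_\infty\le CN_t^{-1/2}$. The diagonal entries are at most $C$. Hence $\sum_l|\Sigma_{jl}|^s\le C\psi_n$, and (7) holds for small $c$.

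For the eigenvalue class, let $z$ be arbitrary, with blocks $z_v$. Then
$$z^Tx=\sum_v\omega_vW_v-\vartheta\sum_{v\text{ not a leaf}}z_v^T(\xi_v-\bar\xi_v\mathbf 1),\qquad\omega_v^2\le\|z_v\|_2^2/\pi.$$
The $W_v$ form an orthonormal system in which each member is repeated at most $\psi_n$ times. So $\rho_{\max}(\Sigma)\le\{(\psi_n/\pi)^{1/2}+\vartheta\}^2$, and $\rho_{\max}(V)\le\psi_n$ for small $c$.

The number of leaves is $\mathcal N=\prod_{t<L}\lfloor\psi_n\rfloor K_t$. By (13),
$$\log\mathcal N=L\log\psi_n+\tfrac12(s-1)\gamma L^2+O(L)=\{1+o(1)\}\Phi_n.$$
The number of features is at most $(L+1)P\theta^{-L}\mathcal N\le R_n\mathcal N$, which is at most $p$ for large $n$. Set the remaining features to zero.

All $\mathcal N$ path models belong to $\mathcal P_n$ and give the same distribution of the data. A rule meeting the coverage requirement must therefore include each leaf feature with probability at least $1/2$ under this distribution. Its expected size is at least $\mathcal N/2$, so $d_n^*\ge\mathcal N/2$.

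*Part (ii).* Let $Z_j=\sigma\xi_j$ with independent uniform signs $\xi_j$, and let $T^c=1$. Let $\mathbb P_j$ be the law of the sample under the hazard $1+w_nZ_j$, and $\mathbb P_0$ its law under the hazard $1$. Under $\mathbb P_j$, the matrix $V$ is diagonal and
$$V_{jj}=\sigma^2\int_0^1\frac{e^{-t}}{\cosh(\sigma w_nt)}\,dt.$$
This expression is continuous in $\sigma$ and exceeds $1/2$ at $\sigma=1$. For $c\le1/2$, choose $\sigma\le1$ so that it equals $c$. These $p$ models then belong to both versions of $\mathcal P_n$.

The Kullback–Leibler divergence satisfies
$$\mathrm{KL}(\mathbb P_j,\mathbb P_0)=nE_j\int_0^1Y(t)(\lambda\log\lambda-\lambda+1)\,dt\le nw_n^2,$$
where $\lambda=1+w_nZ_j$. If a rule returns at most $d$ features, then for some $j$ the event $\mathcal E$ that it returns $j$ has $\mathbb P_0(\mathcal E)\le d/p$. The coverage requirement gives $\mathbb P_j(\mathcal E)\ge1/2$. By the data processing inequality,
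$$nw_n^2\ge\mathbb P_j(\mathcal E)\log\{1/\mathbb P_0(\mathcal E)\}-\log2\ge\tfrac12\log(p/d)-\log2.$$
Rearranging proves (ii). □
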